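# HOW MANY FACTORS CAN CROSS-SECTIONAL MOMENTS ABSORB?

Claude

*Autonomous unpublished manuscript*

**Abstract**: Common correlated effects (CCE) estimation with $k$ regressors can remove at most $k+1$ unobserved factors. Brown, Schmidt, and Wooldridge (2021) admit nonlinear functions of higher cross-sectional moments as further proxies, and they assume that the proxies span the factors. We ask when spanning can be proved, and for how many factors. With unit intercepts and time-homogeneous errors, adding second moments and products of means generically spans $p$ factors if and only if $(p+1)(p+2)\le 2(k+2)^2$. The limit therefore rises to about $\sqrt2\,k$. Higher moments remove it altogether: for every $k$ and $p$, one fixed list of polynomials in the moments generically spans the factors, with no model for the regressors. The cost is paid in time periods. We derive a lower bound on $T$ for every way of forming proxies from period-by-period moments. The second-moment list attains it exactly, and it is always sharp up to a factor of $2p$. With a single series, the required $T$ is of exact order $4^p/\sqrt p$.

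## 1. Introduction

The pooled CCE (CCEP) estimator of Pesaran (2006) uses cross-sectional averages of the outcome and the $k$ regressors in place of unobserved factors. There are $k+1$ averages, so the number of factors, $p$, must satisfy $p\le k+1$, and the mean loadings must have full rank. Westerlund, Petrova, and Norkute (2019) maintain this rank condition in their fixed-$T$ theory. Westerlund and Urbain (2013) show that CCEP can be inconsistent when it fails.

Existing remedies use other information. Karabiyik, Urbain, and Westerlund (2019), Juodis and Sarafidis (2022), and De Vos, Everaert, and Sarafidis (2024) add weighted averages or outside variables, which must be suitably related to the loadings. Ahn, Lee, and Schmidt (2013) and Higgins (2021) leave the CCE framework and exploit covariances across periods in a nonlinear estimation problem. Maschmann and Westerlund (2025) apply sieves to the averages to accommodate factors that enter nonlinearly.

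Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW (2021)] take another route. They assume that the factors lie in the column space of a matrix $\boldsymbol\Psi$ of estimable quantities. In addition to means, its $t^{th}$ row may hold products of means, variances, and other moments of the period-$t$ cross section. BSW (2021) do not say whether these columns ever capture a factor that the means miss. There is reason for doubt. A variance is quadratic in the factors, so it brings in new unknown functions of time along with new information. We know of no earlier work on this question.

We give three answers, under the assumption that the joint distribution of loadings and errors is stable over time. First, we determine exactly how many factors are spanned by the second-order list that BSW (2021) suggest. The number exceeds $k+1$ whenever $k\ge2$, and it equals $k$ even when all mean loadings are zero. Second, we construct for each $k$ and $p$ a fixed list that generically spans $p$ factors whatever the distribution of the regressors. In this sense the BSW spanning assumption can be made a theorem. Third, we bound the number of periods needed by any proxies formed from period-by-period moments, and we show that the second-order list cannot be improved in this respect.

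The problem is related to tomography, because each cross section is a projection of the loading distribution in an unknown direction. Goncharov (1988) and Basu and Bresler (2000) recover unknown angles in the plane by using the fact that moments of a projection are polynomials in its direction. We borrow that observation. Our dimension is arbitrary, however, and a CCEP regression requires the factors to lie in the *linear* span of functions chosen in advance.

Section 2 sets up the model. Section 3 treats second moments and Section 4 treats higher moments. Section 5 studies the number of periods. Section 6 derives the limiting distribution of the estimator, Section 7 discusses implementation, and Section 8 concludes.

## 2. The Basic Model and Its Cross-Sectional Moments

Units are sampled at random, $T$ is fixed, and

$$y_{it}=\alpha_t+\mathbf x_{it}\boldsymbol\beta+c_i+\mathbf f_t\boldsymbol\gamma_i+e_{it},\quad t=1,\dots,T.\tag{2.1}$$

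The nonrandom $1\times p$ vectors $\mathbf f_t$ form the rows of $\mathbf F$. Let $\mathbf w_{it}=(y_{it},\mathbf x_{it})$, and let $\mathbf j_T$ be a vector of ones. We call a proxy matrix $\boldsymbol\Psi$, or its column space, *valid* if

$$\operatorname{col}(\mathbf j_T,\mathbf F)\subset\operatorname{col}(\boldsymbol\Psi)\neq\mathbb R^T.\tag{2.2}$$

Partialling out a valid $\boldsymbol\Psi$ removes the heterogeneity without removing all variation in the data.

**Assumption 1 (Time Homogeneity)**: For a possibly unknown $(k+1)\times n$ matrix $\mathbf R$,

$$\mathbf z_{it}\equiv\mathbf w_{it}\mathbf R=\boldsymbol\delta_t+\mathbf f_t\boldsymbol\Gamma_i+\mathbf v_{it},\tag{2.3}$$

where $\boldsymbol\delta_t$ is nonrandom and the distribution of $(\boldsymbol\Gamma_i,\mathbf v_{it})$ does not depend on $t$. The moments used below are finite. □

Unit intercepts are part of $\mathbf v_{it}$. Serial dependence is unrestricted, as is dependence between $\boldsymbol\Gamma_i$ and $\mathbf v_{it}$. Chernozhukov, Fernández-Val, Hahn, and Newey (2013) use a condition of the same kind. Some restriction on the errors is unavoidable, since otherwise their distribution could account for any movement in the higher moments.

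There are two leading cases. In Pesaran's model with unit intercepts and stationary errors, $\mathbf z_{it}=\mathbf w_{it}$ and $n=k+1$. At the other extreme, $z_{it}=y_{it}-\mathbf x_{it}\boldsymbol\beta$ and $n=1$, so that nothing is assumed about the regressors. We set $\boldsymbol\delta_t=\mathbf 0$ except in Section 4.

It is convenient to work with cumulants, which are known polynomials in the moments. Index them by $a=(s_1\le\dots\le s_j)$, with entries in $\{1,\dots,n\}$, and call $|a|=j$ the order. Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ in $\boldsymbol\xi=(\xi_1,\dots,\xi_p)$. The number of cumulants of order at most $j$ and the dimension of $\mathcal P_j$ are

$$K_j=\binom{n+j}{j}-1,\qquad L_j=\binom{p+j}{j}.\tag{2.4}$$

By multilinearity, cumulant $a$ of $\boldsymbol\xi\boldsymbol\Gamma_i+\mathbf v_{it}$ is a polynomial $g_a\in\mathcal P_{|a|}$ that does not depend on $t$. Cumulant $a$ of $\mathbf z_{it}$ is then $g_a(\mathbf f_t)$.

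A property is *generic* if it holds outside the zero set of a nonzero polynomial. For a space of polynomials $W$, let $W(\mathbf F)\subset\mathbb R^T$ be the space of their values at $\mathbf f_1,\dots,\mathbf f_T$.

**LEMMA 1**: (i) The collection $g=(g_a)_{|a|\le D}$ is the image of the joint cumulants of $(\boldsymbol\Gamma_i,\mathbf v_{it})$ under a linear map onto $\prod_{|a|\le D}\mathcal P_{|a|}$. The set of attainable $g$ has nonempty interior.

(ii) For finite-dimensional $W$ and generic $\mathbf F$, $\dim W(\mathbf F)=\min(\dim W,T)$.

(iii) If $W$ omits some linear function, then $W(\mathbf F)$ is invalid for every $T$ and generic $\mathbf F$.

**Proof**: (i) Put $\xi_0=1$ and treat $\mathbf v_{it}$ as row zero of $\boldsymbol\Gamma_i$. Then

$$g_a(\boldsymbol\xi)=\sum_{l_1,\dots,l_j=0}^p\xi_{l_1}\cdots\xi_{l_j}\operatorname{cum}(\Gamma_{l_1s_1},\dots,\Gamma_{l_js_j}).$$

Each joint cumulant enters exactly one coefficient of one $g_a$, with a positive weight, and each coefficient receives at least one. So the map is onto. The attainable moment vectors form a convex set that lies in no hyperplane, because distinct monomials are linearly independent. This set has nonempty interior. Passing from moments to cumulants is a homeomorphism, and onto linear maps are open.

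(ii) Choose the points one at a time. As long as some nonzero element of $W$ vanishes at all earlier points, choose the next point where it does not vanish. This produces a nonzero minor of the stated size, and that minor is a polynomial in $\mathbf F$.

(iii) If $T\le\dim W$, then $W(\mathbf F)=\mathbb R^T$. Otherwise, evaluation is injective on the span of $W$ and the omitted function, so the inclusion in (2.2) fails. □

By part (i), a statement that is generic in $g$ is generic in the moments of the unobservables.

The *list of order $D$* consists of unity and all products of period-$t$ cumulants whose orders sum to at most $D$. For $\mathbf z_{it}$, its column space is $W_D(\mathbf F)$, where $W_D\subset\mathcal P_D$ is spanned by the corresponding products of the $g_a$. Cumulants of $\mathbf z_{it}$ are linear in cumulants of $\mathbf w_{it}$ of the same order. Hence the list for $\mathbf w_{it}$ spans the list for $\mathbf z_{it}$, and $\mathbf R$ need not be known.

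## 3. CCEP with Second Moments

### 3.1. An Exact Count

The list of order two contains unity, the means, their squares and cross products, and the variances and covariances. It has $(n+1)^2$ elements.

**THEOREM 1**: Make Assumption 1. Fix the means of $\boldsymbol\Gamma_i$ and $\mathbf v_{it}$, let $r=\operatorname{rank}E(\boldsymbol\Gamma_i)$, and let their joint covariance matrix be generic. Let $\boldsymbol\Psi$ be the list of order two for $\mathbf z_{it}$.

(i) If

$$(p+1)(p+2)-(r+1)(r+2)\le n(n+1),\tag{3.1}$$

then $W_2=\mathcal P_2$, and $\boldsymbol\Psi$ is valid for every $\mathbf F$ when $T>(p+1)(p+2)/2$.

(ii) If (3.1) fails, then $\boldsymbol\Psi$ is invalid for every $T$ and generic $\mathbf F$.

**Proof**: Unity, the means, and their products span the space $U$ of polynomials of degree at most two in $r$ independent linear forms. The quotient $\mathcal P_2/U$ has dimension $q=L_2-\binom{r+2}{2}$. By Lemma 1(i), the covariance polynomials give $n(n+1)/2$ generic vectors in this quotient. Condition (3.1) says that $q\le n(n+1)/2$, in which case they span it. Then $W_2=\mathcal P_2$ contains all affine functions, and $\operatorname{rank}(\boldsymbol\Psi)\le L_2<T$.

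If $q>n(n+1)/2$, then $r<p$ and some $\xi_j$ lies outside $U$. Its class and the $n(n+1)/2$ generic vectors are linearly independent in the quotient. Therefore $\xi_j\notin W_2$, and Lemma 1(iii) applies. □

In Pesaran's model with mean loadings of maximal rank, (3.1) is equivalent to

$$(p+1)(p+2)\le2(k+2)^2.\tag{3.2}$$

The largest admissible $p$ is $\sqrt2\,k+O(1)$. If all mean loadings are zero, so that the averages reveal nothing about $\mathbf F$, (3.1) becomes $p\le k$.

### 3.2. The Role of the Intercepts

An example shows where the information comes from. Let $k=p=1$ and

$$x_{it}=a_i+f_t\gamma_i+\varepsilon_{it},\qquad u_{it}\equiv y_{it}-x_{it}\beta=f_t\gamma_i+e_{it}.$$

Suppose $E(\gamma_i)=0$, and let the two errors be stationary and independent of each other and of $(a_i,\gamma_i)$. Both means are constant over time. Nevertheless,

$$\operatorname{Cov}(x_{it},u_{it})-\operatorname{Var}(u_{it})=f_t\operatorname{Cov}(a_i,\gamma_i)-\operatorname{Var}(e_{it}).\tag{3.3}$$

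The left side is a fixed linear combination of the variances and covariance of $(y_{it},x_{it})$. The terms in $f_t^2$ have cancelled, and a term in $f_t$ survives whenever the intercept is correlated with the loading. Four periods suffice.

Dependence of this sort is necessary for polynomial lists of any order.

**PROPOSITION 1**: Make Assumption 1. If $E(\boldsymbol\Gamma_i\mid\mathbf v_{it})=E(\boldsymbol\Gamma_i)$ and $r<p$, then the list of order $D$ for $\mathbf z_{it}$ is invalid for every $D$, every $T$, and generic $\mathbf F$.

**Proof**: For a polynomial $\pi$, the gradient of $E[\pi(\boldsymbol\xi\boldsymbol\Gamma_i+\mathbf v_{it})]$ at $\boldsymbol\xi=\mathbf 0$ is $E[\boldsymbol\Gamma_i\nabla\pi(\mathbf v_{it})]=E(\boldsymbol\Gamma_i)E[\nabla\pi(\mathbf v_{it})]$. By the chain rule, the gradient at zero of every element of $W_D$ lies in $\operatorname{col}E(\boldsymbol\Gamma_i)\ne\mathbb R^p$. Apply Lemma 1(iii). □

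A design that draws intercepts, loadings, and errors independently therefore conceals the gain in Theorem 1.

## 4. Spanning Any Number of Factors with Unrestricted Regressors

For fixed $p$, the dimension of $\mathcal P_D$ grows polynomially in $D$, whereas the length of the list of order $D$ grows faster than any polynomial. This suggests that the list eventually fills $\mathcal P_D$. Counting does not prove it, because products of generic polynomials can satisfy unexpected linear relations; see Boij and Conca (2018). We instead construct one $g$ at which the products visibly span.

A *word* is a finite sequence of letters. The letters of a subsequence need not be adjacent.

**LEMMA 2**: Let $h\ge1$ and $D\ge(h+1)^5$. There is a set of words on $\{1,\dots,h\}$, with pairwise different lengths of at least two, such that every word of length $D$ can be partitioned into subsequences belonging to the set.

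**Proof**: For each letter $l$, include the constant words $l\cdots l$ of lengths $l+1$ and $b_l=(l+1)(h+1)+1$. These $2h$ lengths are different. For each ordered pair $l'\ne l$, include one word of the form $l'l\cdots l$ and one of the form $l\cdots ll'$. There are $2h(h-1)$ such mixed words, so they can be given different unused lengths in $\{2,\dots,2h^2+1\}$.

Take a word of length $D$. Its most frequent letter, $l$, occurs more than $(h+1)^4$ times. For each $l'\neq l$, remove constant words of length $l'+1$ until at most $l'$ copies of $l'$ are left. At most $h(h+1)/2$ letters other than $l$ now remain.

Remove these one at a time. If at least $4h^2$ copies of $l$ remain, then $2h^2$ of them lie on one side of the letter in question. That letter can thus be removed in a mixed word that uses at most $2h^2$ copies of $l$. Throughout this process, the number of remaining copies of $l$ is at least

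$$(h+1)^4-h^3(h+1)=(h+1)(3h^2+3h+1),$$

which exceeds both $4h^2$ and $hb_h$. Finally, $b_l\equiv1\pmod{l+1}$. After removing at most $l$ constant words of length $b_l$, we can divide the rest into constant words of length $l+1$. □

**THEOREM 2**: Make Assumption 1, with arbitrary $\boldsymbol\delta_t$. Let $h=\lceil(p+1)/n\rceil$ and $D\ge(h+1)^5$. There are $L_D$ elements of the list of order $D$ for $\mathbf z_{it}$, chosen using only $(n,p,D)$, such that for generic $g$ their column space is $\mathcal P_D(\mathbf F)$ for every $T$ and $\mathbf F$. They are therefore valid whenever $T>L_D$.

**Proof**: Set $\xi_0=1$, and choose a map $\nu$ from $\{1,\dots,n\}\times\{1,\dots,h\}$ onto $\{0,\dots,p\}$. If the set in Lemma 2 contains a word $(l_1,\dots,l_j)$ of length $j$, define

$$g^*_a=\xi_{\nu(s_1,l_1)}\cdots\xi_{\nu(s_j,l_j)}\quad\text{for every }a=(s_1\le\dots\le s_j).\tag{4.1}$$

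There is at most one word of each length, so this is unambiguous. Set the remaining $g_a^*$ to zero.

Every monomial in $\mathcal P_D$ is a product of exactly $D$ terms from $\xi_0,\dots,\xi_p$. It can therefore be written as $\xi_{\nu(s_1,l_1)}\cdots\xi_{\nu(s_D,l_D)}$ with $s_1\le\dots\le s_D$. Partition the word $(l_1,\dots,l_D)$ as in Lemma 2. Along each subsequence the $s$ values are nondecreasing and so form an index $a$, and the corresponding terms multiply to $g_a^*$. The monomial is thus a product of the $g_a^*$ with total order $D$.

Fix one such product for each of the $L_D$ monomials, and evaluate the same products at a general $g$. The determinant of their coefficient matrix is a polynomial in $g$ that equals one at $g^*$. Hence the products are generically a basis of $\mathcal P_D$. They involve only cumulants of order at least two, which are unaffected by $\boldsymbol\delta_t$. □

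The point $g^*$ need not be attainable, since it serves only to show that the determinant is a nonzero polynomial. Also, $D$ depends only on $h$. Any fixed number of factors per series can be handled by moments of a fixed order, with $T$ polynomial in $p$.

Taking $n=1$ eliminates the reduced form for the regressors.

**COROLLARY 1**: Fix $k$ and $p$, and let $D=(p+2)^5$. There is a fixed list of at most $\binom{D+p}{p}\binom{D+k}{k}$ polynomials in the period-$t$ moments of $(y_{it},\mathbf x_{it})$ with the following property. Suppose (2.1) holds, and $(\boldsymbol\gamma_i,c_i+e_{it})$ has a time-invariant distribution with generic moments. Then the list spans $(\mathbf j_T,\mathbf F)$ for all $\boldsymbol\beta$, $\alpha_t$, and $\mathbf F$, and for all regressors with finite moments of order $D$.

**Proof**: Apply Theorem 2 to $z_{it}=y_{it}-\mathbf x_{it}\boldsymbol\beta$. Each selected product is a polynomial in $\boldsymbol\beta$ of degree at most $D$. Its coefficients, of which there are at most $\binom{D+k}{k}$, are known polynomials in the period-$t$ moments of $\mathbf w_{it}$. Take all these coefficients as the list. □

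The regressors may be discrete, nonstationary, or driven by other factors, and they may depend on the loadings in any way.

## 5. The Required Number of Time Periods

Theorem 1 calls for about $p^2/2$ periods, while ordinary CCEP needs only $p+2$ when $p\le n$. We now ask whether better proxies could avoid this increase. In this section $\mathbf z_{it}$ is observed.

A *rule* consists of an integer $D$ and a map from the array $\{g_a(\mathbf f_t):|a|\le D,\ t\le T\}$ to proper subspaces of $\mathbb R^T$. It may be discontinuous, and it may combine moments from different periods. A rule *works* if its output is valid for generic $(g,\mathbf F)$ with $g$ attainable. Let $T^*$ be the smallest $T$ for which some rule works. Define

$$d=\min\{j\ge1:K_j\ge p\},\qquad L=L_d.\tag{5.1}$$

**THEOREM 3**: (i) $T^*\ge L+1$, with equality if $(p+1)(p+2)\le2(n+1)^2$.

(ii) For all $n$ and $p$, $T^*\le2pL$.

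(iii) If $n=1$ or $K_d\ge2p$, then $T^*\le4L$.

When $p$ rises from $n$ to $n+1$, the requirement therefore jumps from $p+2$ periods to more than $(p+1)(p+2)/2$. For $n<p\le n(n+3)/4$, $T^*$ is of exact order $p^2$. For a single series,

$$\binom{2p}{p}<T^*\le4\binom{2p}{p}.\tag{5.2}$$

The list in Corollary 1 must also be exponentially long. With $\boldsymbol\beta=\mathbf 0$ and independent standard normal regressors, the joint moments of $\mathbf w_{it}$ are functions of the moments of $y_{it}$. A list with fewer than $\binom{2p}{p}$ elements would then give a rule that contradicts (5.2).

### 5.1. The Lower Bound

**Proof of (i)**: Suppose a rule works with $T\le L$. Choose $(g,\mathbf F)$ outside its exceptional set so that three conditions hold: $g$ is interior to the attainable set; $\mathcal P_d(\mathbf F)=\mathbb R^T$; and the Jacobian of $(g_a)_{|a|<d}$ attains its maximal rank at every $\mathbf f_t$. Such a choice is possible by Lemma 1.

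Fix $t$. Fewer than $p$ cumulants have order below $d$. By the constant rank theorem, there are points $\tilde{\mathbf f}_t\ne\mathbf f_t$, arbitrarily close to $\mathbf f_t$, at which these cumulant polynomials take the same values as at $\mathbf f_t$. Choose $\eta\in\mathcal P_d$ with $\eta(\mathbf f_t)=1$ and $\eta(\mathbf f_s)=0$ for $s\ne t$. Define

$$\tilde g_a=g_a+\frac{g_a(\mathbf f_t)-g_a(\tilde{\mathbf f}_t)}{\eta(\tilde{\mathbf f}_t)}\,\eta.\tag{5.3}$$

The adjustment is zero when $|a|<d$, so $\tilde g_a\in\mathcal P_{|a|}$ for every $a$.

Let $\tilde{\mathbf F}$ be $\mathbf F$ with row $t$ replaced by $\tilde{\mathbf f}_t$. Then $(\tilde g,\tilde{\mathbf F})$ and $(g,\mathbf F)$ generate the same array. When $\tilde{\mathbf f}_t$ is close enough to $\mathbf f_t$, the new pair is attainable and lies outside the exceptional set, which is closed. The output of the rule must then contain the columns of $\tilde{\mathbf F}-\mathbf F$, and hence the $t^{th}$ coordinate vector. Since $t$ was arbitrary, the output is $\mathbb R^T$, a contradiction.

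For equality, if $p\le n$ then $d=1$, and unity and the means work with $T=p+2$. If $p>n$ and the stated inequality holds, then $p\le2n\le K_2$, so $d=2$. Theorem 1 supplies a rule with $T=L+1$. □

### 5.2. The Upper Bounds

We show that the moments determine $\operatorname{col}(\mathbf j_T,\mathbf F)$ itself. We use the following facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998). Sets defined from them by quantifiers are semialgebraic. Projection does not raise dimension. The dimension of a set is at most that of its projection plus that of its largest fiber. A semialgebraic set with empty interior has less than full dimension and lies in the zero set of a nonzero polynomial.

Number the cumulants so that their orders satisfy $d_1\le d_2\le\cdots$, and let $G=(g_1,\dots,g_{p+1})$. Consider two conditions:

(a) The homogeneous parts of degree $d_j$ of $g_j$, $j\le p$, have no common zero in $\mathbb C^p$ except the origin.

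(b) The components of $G$ generate the field $\mathbb R(\boldsymbol\xi)$ of rational functions.

Condition (a) is the nonvanishing of a resultant. It holds at $g_j=\xi_j^{d_j}$, and so it is generic. Under (a), the Nullstellensatz implies that the ideal generated by these homogeneous parts contains all forms of high degree. Induction on degree then shows that $\mathbb R[\boldsymbol\xi]$ is a finite module over $\mathbb R[g_1,\dots,g_p]$. In particular, each $\xi_j$ is integral over that ring.

It follows that $\mathbb R(\boldsymbol\xi)$ is a finite separable extension of $\mathbb R(g_1,\dots,g_p)$, and so there are finitely many intermediate fields. If $\ell$ is the linear part of $g_1$, the forms $\ell^{\,d_{p+1}-1}\xi_j$ generate this extension. Each proper intermediate field therefore meets $\mathcal P_{d_{p+1}}$ in a proper subspace. Condition (b) holds for every $g_{p+1}$ outside these finitely many subspaces.

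The last step in the next proof is a dimension count of the type used by Sontag (2002).

**LEMMA 3**: Let $G$ satisfy (a) and (b). Let $\mathcal C\subset\prod_{j\le p+1}\mathcal P_{d_j}$ be semialgebraic, and let $S>\dim\mathcal C$. For generic $\mathbf f_1,\dots,\mathbf f_S$, every $\tilde G\in\mathcal C$ whose image contains $G(\mathbf f_1),\dots,G(\mathbf f_S)$ equals $G\circ\phi$ for an invertible affine map $\phi$.

**Proof**: Let $Z(\tilde G)=\{\boldsymbol\xi:G(\boldsymbol\xi)\in\tilde G(\mathbb R^p)\}$. Suppose first that this set has nonempty interior. Every polynomial relation among the components of $\tilde G$ then holds for $G$. Thus $\tilde g_j\mapsto g_j$ defines a homomorphism from $\mathbb R[\tilde G]$ onto $\mathbb R[G]$. These are finitely generated domains, of dimension at most $p$ and exactly $p$, respectively. A nonzero kernel would lower the dimension, so the map is an isomorphism.

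By (b), its inverse extends to an embedding $\sigma$ of $\mathbb R(\boldsymbol\xi)$ into itself. Put $\phi_j=\sigma(\xi_j)$, so that $\tilde G=G\circ\phi$. Each $\phi_j$ is a rational function that is integral over $\mathbb R[\tilde G]\subset\mathbb R[\boldsymbol\xi]$, and hence is a polynomial. Let $b$ be the largest of their degrees. By (a), $g_j\circ\phi$ has degree $bd_j$ for some $j\le p$. Since $\tilde g_j\in\mathcal P_{d_j}$, we get $b\le1$. The $\phi_j$ are algebraically independent, so $\phi$ is invertible.

Now consider all $(\tilde G,\mathbf f_1,\dots,\mathbf f_S)$ such that $\tilde G\in\mathcal C$, $Z(\tilde G)$ has empty interior, and every $\mathbf f_t$ lies in $Z(\tilde G)$. This semialgebraic set has dimension at most $\dim\mathcal C+S(p-1)<Sp$. Its projection omits generic $(\mathbf f_1,\dots,\mathbf f_S)$. □

**Proof of (ii) and (iii)**: By part (i), we may assume $d\ge2$, and so $p\ge2$.

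Suppose $(\tilde G,\tilde{\mathbf F})$ generates the same cumulants as $(G,\mathbf F)$, and Lemma 3 applies. Then $G(\phi(\tilde{\mathbf f}_t))=G(\mathbf f_t)$ for every $t$. By (b), $\boldsymbol\xi$ is a rational function of $G(\boldsymbol\xi)$. For generic $\mathbf F$ this gives $\phi(\tilde{\mathbf f}_t)=\mathbf f_t$, and therefore

$$\operatorname{col}(\mathbf j_T,\tilde{\mathbf F})=\operatorname{col}(\mathbf j_T,\mathbf F).\tag{5.4}$$

The set of $(g,\mathbf F)$ for which some solution violates (5.4) is semialgebraic, and it is null by Fubini's theorem. So (5.4) holds generically. The rule that reports the left side of (5.4) for any solution then works. It remains to count periods.

Take $\mathcal C$ to be the whole space. Its dimension is at most

$$pL+L_{d+1}=L\left(p+1+\frac p{d+1}\right)<2pL,$$

which proves (ii). If $n=1$, then $d=p$ and $d_j=j$, and $1+\dim\mathcal C=\binom{2p+2}{p+1}<4L$.

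If $K_d\ge2p$, we use $2L$ periods to shrink $\mathcal C$. Let $\Phi$ map $(g_1,\dots,g_{2p},\mathbf f_1,\dots,\mathbf f_{2L})$ to the array $\{g_j(\mathbf f_t)\}$. Evaluate its derivative at $g_j=\xi_j$ and $g_{p+j}=\xi_j^{d_{p+j}}$, $j\le p$, with generic $\mathbf f_t$. A vector $(\dot g,\dot{\mathbf F})$ in the kernel satisfies $\dot f_{tj}=-\dot g_j(\mathbf f_t)$, and the polynomial

$$\dot g_{p+j}-d_{p+j}\,\xi_j^{\,d_{p+j}-1}\dot g_j$$

vanishes at all $2L$ points. This polynomial belongs to a fixed space of dimension at most $2L$, so it is zero by Lemma 1(ii). Hence $\dot g_1,\dots,\dot g_p$ are affine, and they determine the rest of the vector. The kernel has dimension at most $p(p+1)$.

By the fiber dimension theorem, the fiber of a polynomial map through a generic point has dimension at most the smallest dimension of the kernel of its derivative. Let $\mathcal C$ be the projection of the fiber of $\Phi$ onto the first $p+1$ polynomials. Lemma 3 now applies with $p(p+1)+1\le2L$ further periods. □

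Part (ii) does not rely on correlated intercepts. If $\mathbf v_{it}$ is independent of $\boldsymbol\Gamma_i$, each $g_a$ is a constant plus a form of degree $|a|$. Our verification of (a) and (b) used only such forms, so the bound holds generically within that submodel too. The obstacle in Proposition 1 is therefore not a failure of identification.

## 6. Asymptotic Normality

Let $\boldsymbol\Psi$ be a list of polynomials in moments of $\mathbf w_{it}$ of order at most $D$. Write $\mathbf M=\mathbf I_T-\boldsymbol\Psi\boldsymbol\Psi^+$, where $+$ denotes the Moore–Penrose inverse. Stack the data over time, let $\mathbf u_i=\mathbf y_i-\mathbf X_i\boldsymbol\beta$, and use a superscript $\circ$ for deviations from population means.

**Assumption 2 (Exogeneity)**: $\operatorname{Cov}(\mathbf x_{is},e_{it})=\mathbf 0$ for all $s$ and $t$. The unobservables have finite variances, and $\mathbf w_{it}$ has finite moments of order $\max(2D,4)$. □

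**Assumption 3 (Rank Condition)**: $\mathbf A=E(\mathbf X_i^{\circ\prime}\mathbf M\mathbf X_i^\circ)$ is nonsingular. □

For any valid $\boldsymbol\Psi$, Assumption 3 holds if $\operatorname{Var}(\operatorname{vec}\mathbf X_i)$ is nonsingular, because $\mathbf b'\mathbf A\mathbf b=\operatorname{tr}[\mathbf M\operatorname{Var}(\mathbf X_i\mathbf b)]$.

Our lists can have redundant columns, which BSW (2021) rule out. In the spirit of the regularization in Juodis (2022), we discard the singular values of the sample analog $\hat{\boldsymbol\Psi}$ that fall below $\tau_N$, where $\tau_N\to0$ and $\sqrt N\tau_N\to\infty$. Let $\hat{\mathbf M}$ project off the retained left singular vectors, and define

$$\hat{\boldsymbol\beta}=\Big[\sum_{i=1}^N(\mathbf X_i-\bar{\mathbf X})'\hat{\mathbf M}(\mathbf X_i-\bar{\mathbf X})\Big]^{-1}\sum_{i=1}^N(\mathbf X_i-\bar{\mathbf X})'\hat{\mathbf M}\mathbf y_i.\tag{6.1}$$

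If the list includes $\bar{\mathbf X}$ and nothing is discarded, this is the extended CCEP estimator of BSW (2021). The derivation below follows theirs.

By the delta method, $\boldsymbol\Delta\equiv\hat{\boldsymbol\Psi}-\boldsymbol\Psi=N^{-1}\sum_i\mathbf Q_i+o_p(N^{-1/2})$. Each entry of $\mathbf Q_i$ is a linear combination of centered monomials in $\mathbf w_{it}$ of degree at most $D$. By Weyl's inequality, exactly $\operatorname{rank}(\boldsymbol\Psi)$ singular values are retained with probability approaching one. The nonzero eigenvalues of $\boldsymbol\Psi\boldsymbol\Psi'$ are separated from zero, so the associated eigenprojection is smooth and

$$\hat{\mathbf M}-\mathbf M=-\mathbf M\boldsymbol\Delta\boldsymbol\Psi^+-(\mathbf M\boldsymbol\Delta\boldsymbol\Psi^+)'+O_p(N^{-1}).\tag{6.2}$$

Define the linear map $\mathbf C(\mathbf H)=E(\mathbf X_i^{\circ\prime}\mathbf H\mathbf u_i^\circ)$ on nonrandom $T\times T$ matrices. If $\boldsymbol\Psi$ is valid, then $\mathbf M\mathbf u_i^\circ=\mathbf M\mathbf e_i^\circ$, and Assumption 2 gives $\mathbf C(\mathbf H\mathbf M)=\mathbf 0$ for every $\mathbf H$. By the law of large numbers,

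$$N^{-1/2}\sum_i(\mathbf X_i-\bar{\mathbf X})'\hat{\mathbf M}\mathbf u_i=N^{-1/2}\sum_i\mathbf X_i^{\circ\prime}\mathbf M\mathbf u_i^\circ+\mathbf C\big(\sqrt N(\hat{\mathbf M}-\mathbf M)\big)+o_p(1).$$

The transposed term in (6.2) ends in $\mathbf M$ and drops out. The right side is therefore $N^{-1/2}\sum_i\mathbf s_i+o_p(1)$, where

$$\mathbf s_i=\mathbf X_i^{\circ\prime}\mathbf M\mathbf u_i^\circ-\mathbf C(\mathbf M\mathbf Q_i\boldsymbol\Psi^+)\tag{6.3}$$

has mean zero and finite variance $\mathbf B$. The bracketed matrix in (6.1), divided by $N$, converges in probability to $\mathbf A$. The central limit theorem now gives the following.

**THEOREM 4**: If $\boldsymbol\Psi$ is valid and Assumptions 2 and 3 hold, then $\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}\text{Normal}(\mathbf 0,\mathbf A^{-1}\mathbf B\mathbf A^{-1})$. □

To estimate $\mathbf B$, form the sample analog $\hat{\mathbf s}_i$ of (6.3), using the truncated matrix to estimate $\boldsymbol\Psi^+$. Each $\hat{\mathbf s}_i$ combines finitely many square-integrable monomials in the data, with consistently estimated coefficients. Hence $N^{-1}\sum_i\hat{\mathbf s}_i\hat{\mathbf s}_i'\xrightarrow{p}\mathbf B$. The sign of the correction in (6.3) differs from that in BSW (2021), whose equation (7.15) displays the Jacobian of $\mathbf I_T-\mathbf M$.

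## 7. Practical Considerations

The list of order two is the one suited to applications. In Pesaran's model, Theorems 1 and 3 give the following values.

| Number of regressors | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Factors spanned by the means | 3 | 4 | 5 | 6 | 11 |
| Factors spanned by the list of order two | 4 | 5 | 7 | 8 | 15 |
| Periods needed for the latter (no rule needs fewer) | 16 | 22 | 37 | 46 | 137 |

The estimator (6.1) does not require knowledge of $p$ or $r$, provided (3.1) holds. If only some regressors follow a factor model, then $n$ counts those regressors together with $y_{it}-\mathbf x_{it}\boldsymbol\beta$. One need not know which regressors they are, because the list for $\mathbf w_{it}$ can be used whenever $T>(k+2)^2$.

Three cautions apply. First, genericity excludes some familiar models. Proposition 1 gives one, and jointly normal unobservables, although covered by Theorem 1, are exceptional in Theorem 2. Theorem 4 is a pointwise result and may give a poor approximation near such models. Second, the constants in Theorem 2 are far too large for applied work, and the upper bounds in Theorem 3(ii) and (iii) concern identification only. Third, the lower bound does not cover methods that use covariances across periods, such as Higgins (2021), for which $T$ need only grow linearly in $p$.

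## 8. Concluding Remarks

The bound $p\le k+1$ comes from using only means. Under time homogeneity, the second-order proxies suggested by BSW (2021) generically raise it by a factor of about $\sqrt2$, using the fewest periods possible. Higher-order proxies span any number of factors with no reduced form for the regressors. The binding constraint is the length of the panel, which must grow at least quadratically in $p$ once the means no longer suffice, and exponentially if only one series has a factor structure.

Two quantitative questions remain open. We have not found the smallest order $D$ for which Theorem 2 holds, and outside the cases in parts (i) and (iii) of Theorem 3, our bounds on $T^*$ differ by a factor of up to $2p$.
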